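# A Short Proof of the Zheng–Ng Formula for Hoffman's Least Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider finitely many continuous linear inequalities on a real normed space $E$, with a solution set that is neither empty nor all of $E$. Zheng and Ng expressed the least constant in Hoffman's error bound, for the maximum residual, as a maximum over an explicit finite family of bases. We give a short proof of their formula. It consists in separating a point from the solution set and maximizing the separating functional over one perturbed polyhedron. Only linear algebra and the Hahn–Banach separation theorem are assumed.

**Mathematics Subject Classifications (2020).** 90C05, 90C48.

**Key words.** Hoffman constant, linear inequalities, normed space, lexicographic perturbation.

## 1. Introduction

Fix a real normed space $E$, an index set $I=\{1,\ldots,m\}$, functionals $a_i^*\in E^*$ and numbers $c_i\in R$ $(i\in I)$. Write

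$$\phi(x):=\max_{i\in I}\,(\langle a_i^*,x\rangle-c_i),\qquad S:=\{x\in E:\phi(x)\leqslant 0\},$$

and suppose that $\emptyset\neq S\neq E$. The least $\tau$ for which $\operatorname{dist}(x,S)\leqslant\tau[\phi(x)]_+$ holds on $E$ is

$$\tau_*:=\sup_{x\notin S}\frac{\operatorname{dist}(x,S)}{\phi(x)}.$$

Hoffman [8] proved that $\tau_*$ is finite when $E=R^n$. Zheng and Ng [12] determined it for every $E$:

$$\tau_*=\max_{D\in\mathcal W(I)}\frac{1}{\operatorname{dist}(0,\operatorname{co}\{a_i^*:i\in D\})},\tag{1}$$

where $\mathcal W(I)$ is the family of bases recalled in Definition 2.1. Their proof passes to a finite dimensional quotient, follows the extreme points of the level sets of $\phi$ as the level varies, and represents these sets by extreme points and recession cones. It then compares two sequences of levels, takes a limit with the help of Hoffman's theorem, and extracts a basis by a result of Bergthaller and Singer [2].

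Other descriptions of $\tau_*$ are known. Azé and Corvellec [1] express $1/\tau_*$ as the infimum of $\operatorname{dist}(0,\partial\phi(x))$ over $x\notin S$ (see [4, Theorem 2] for the statement in $R^n$, and Zălinescu [11] for related results). In $R^n$, Camacho, Cánovas and Parra [4] identify $\tau_*$ with a supremum of local calmness moduli and reduce it to finitely many points. Together with the formula of Cánovas, López, Parra and Toledo [5] for those moduli, this gives an expression close to (1). To reach (1) by either route, one has to prove these theorems and then still pass from their index sets to members of $\mathcal W(I)$. The sharp constant of Peña, Vera and Zuluaga [9] serves all feasible right-hand sides at once and may exceed $\tau_*$.

Our proof goes directly to the required basis. We separate $x$ from $S$ by a functional and maximize that functional subject to

$$\langle a_i^*,y\rangle\leqslant c_i+t+t^{i+1},\quad i\in I,\tag{2}$$

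for one fixed small $t>0$. The powers $t^{i+1}$ remove degeneracy, and the common term $t$ forces the optimal basis into $\mathcal W(I)$. The error bound then takes one line. No quotient space, nearest point, subdifferential or passage to a limit is needed. We do not invoke the theorems of Farkas and Carathéodory or linear programming duality, and Hoffman's theorem is obtained as a consequence.

The ingredients are classical. Estimating the distance to $S$ by duality is the approach of [2] and of Burke and Tseng [3]. Perturbation by distinct powers is due to Charnes [6], and Forsgren and Wright [7] use it to derive the optimality conditions of linear programming without Farkas' lemma. Lemmas 3.1 and 3.2 adapt that technique; the second is also closely related to the basis decomposition theorem of Walkup and Wets [10]. The easy lower bound for $\tau_*$ and the rescaling in Theorem 2.3 are argued as in [12]. The contribution of this note is to observe that the perturbation (2) selects bases in $\mathcal W(I)$, so that these tools give the least constant at once.

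To see why the common term matters, consider the system $2y\leqslant0$, $y\leqslant0$ in $R$, for which $\tau_*=1/2$. For small $t$, the usual perturbation $2y\leqslant t$, $y\leqslant t^2$ makes the second constraint binding and leads to the constant $1$. The perturbation $2y\leqslant t+t^2$, $y\leqslant t+t^3$ makes the first one binding and leads to $1/2$.

## 2. Main Results

The notation above and the assumption $\emptyset\neq S\neq E$ remain in force. For $D\subset I$ put

$$C_D:=\{h\in E:\langle a_i^*,h\rangle\leqslant0\ \ \forall i\in D\}.$$

Let $\mathcal M(I)$ consist of those $D\subset I$ for which $(a_i^*)_{i\in D}$ is a basis of $\operatorname{span}\{a_i^*:i\in I\}$. Such a $D$ is nonempty, since some $a_i^*$ is nonzero. By linear independence we can fix $u_i^D\in E$ with $\langle a_k^*,u_i^D\rangle=\delta_{ik}$ for $i,k\in D$. The vectors $s_D:=\sum_{i\in D}c_iu_i^D$ and $e_D:=\sum_{i\in D}u_i^D$ satisfy

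$$\langle a_i^*,s_D\rangle=c_i,\qquad\langle a_i^*,e_D\rangle=1\qquad\forall i\in D.\tag{3}$$

Set $\tau_D:=\operatorname{dist}(e_D,C_D)$.

DEFINITION 2.1 ([12]). A set $D\in\mathcal M(I)$ belongs to $\mathcal W(I)$ if, for every $j\in I\setminus D$,

$$\langle a_j^*,s_D\rangle<c_j,\qquad\text{or}\qquad\langle a_j^*,s_D\rangle=c_j\ \text{ and }\ \langle a_j^*,e_D\rangle\leqslant1.\tag{4}$$

Other solutions of (3) differ from $s_D$ and $e_D$ by vectors on which every $a_j^*$ vanishes, so they lead to the same $\mathcal W(I)$ and the same $\tau_D$. The next three theorems are those of [12], with the same numbering. The first is the main one and is proved in Section 3.

THEOREM 2.1. *The family $\mathcal W(I)$ is nonempty, and $\tau_*=\max\{\tau_D:D\in\mathcal W(I)\}$.*

We use separation in the following form. If $K\subset E$ is nonempty, closed and convex and $x\notin K$, then there is $x^*\in E^*$ such that

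$$\|x^*\|=1\quad\text{and}\quad\langle x^*,x-y\rangle\geqslant\operatorname{dist}(x,K)\quad\forall y\in K.\tag{5}$$

This is the Hahn–Banach theorem applied to $K$ and the open ball with center $x$ and radius $\operatorname{dist}(x,K)$. In particular, $x^*$ is bounded above on $K$.

THEOREM 2.2. *For every $D\in\mathcal M(I)$,*

$$\tau_D=\max\Big\{\sum_{i\in D}\lambda_i:\ \lambda_i\geqslant0,\ \Big\|\sum_{i\in D}\lambda_ia_i^*\Big\|=1\Big\}.\tag{6}$$

*Thus $\tau_*$ is the largest of these maxima over $D\in\mathcal W(I)$.*

*Proof.* If $(\lambda_i)$ is admissible in (6) and $h\in C_D$, then

$$\sum_{i\in D}\lambda_i\leqslant\Big\langle\sum_{i\in D}\lambda_ia_i^*,\,e_D-h\Big\rangle\leqslant\|e_D-h\|.$$

Hence $\sum_{i\in D}\lambda_i\leqslant\tau_D$. To attain this value, take $x^*$ from (5) with $K=C_D$ and $x=e_D$. Being bounded above on the cone $C_D$, it is nonpositive there. This cone contains $-u_i^D$ for $i\in D$, and it contains $\pm(y-\sum_{i\in D}\langle a_i^*,y\rangle u_i^D)$ for every $y\in E$. Therefore $\lambda_i:=\langle x^*,u_i^D\rangle\geqslant0$ and $x^*=\sum_{i\in D}\lambda_ia_i^*$. Taking $y=0$ in (5) gives $\sum_{i\in D}\lambda_i=\langle x^*,e_D\rangle\geqslant\tau_D$. The last assertion follows from Theorem 2.1. □

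THEOREM 2.3. *For $D\in\mathcal M(I)$ let $\gamma_D:=\operatorname{dist}(0,\operatorname{co}\{a_i^*:i\in D\})$. Then $\tau_D=1/\gamma_D$. Thus* (1) *holds.*

*Proof.* By linear independence, $\alpha\mapsto\lambda:=\alpha/\|\sum_{i\in D}\alpha_ia_i^*\|$ is well defined on the unit simplex of $R^D$. It maps the simplex onto the admissible set in (6), and $\sum_{i\in D}\lambda_i=1/\|\sum_{i\in D}\alpha_ia_i^*\|$. Now apply Theorem 2.2. □

## 3. Proof of Theorem 2.1

For $t>0$, $i\in I$ and $D\in\mathcal M(I)$ put

$$b_i:=c_i+t+t^{i+1},\qquad P:=\{y\in E:\langle a_i^*,y\rangle\leqslant b_i\ \ \forall i\in I\},$$

$$v_D:=s_D+te_D+\sum_{i\in D}t^{i+1}u_i^D.$$

Then $S\subset P$, and $\langle a_i^*,v_D\rangle=b_i$ for $i\in D$.

LEMMA 3.1. *One can choose $t>0$ so that every $D\in\mathcal M(I)$ with $v_D\in P$ belongs to $\mathcal W(I)$ and satisfies $\langle a_j^*,v_D\rangle<b_j$ for all $j\in I\setminus D$.*

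*Proof.* For $D\in\mathcal M(I)$ and $j\in I\setminus D$,

$$\langle a_j^*,v_D\rangle-b_j=(\langle a_j^*,s_D\rangle-c_j)+(\langle a_j^*,e_D\rangle-1)\,t+\sum_{i\in D}\langle a_j^*,u_i^D\rangle\,t^{i+1}-t^{j+1}.$$

This polynomial in $t$ is nonzero, because the coefficient of $t^{j+1}$ is $-1$. Choose $t>0$ so small that each of these finitely many polynomials has the sign of its lowest-order nonzero coefficient. If $v_D\in P$, that sign is negative for every $j\in I\setminus D$. This gives the strict inequalities. It also means that either the constant term is negative, or it is zero and the coefficient of $t$ is nonpositive, which is (4). □

Fix such a $t$.

LEMMA 3.2. *If $x^*\in E^*$ is bounded above on $S$, then $x^*\leqslant0$ on $C_D$ for some $D\in\mathcal W(I)$.*

*Proof.* We first show that $x^*$ attains its supremum over $P$ at some $v_D$. For $J\subset I$ let

$$F_J:=\{y\in P:\langle a_i^*,y\rangle=b_i\ \ \forall i\in J\},\qquad\sigma(J):=\sup_{y\in F_J}\langle x^*,y\rangle\in[-\infty,+\infty].$$

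Choose $D\subset I$ maximal such that $(a_i^*)_{i\in D}$ is linearly independent and $\sigma(D)=\sigma(\emptyset)$; the empty set has both properties. Since $F_\emptyset=P$ is nonempty, so is $F_D$. Put $N:=\bigcap_{i\in D}\ker a_i^*$. We claim that

$$h\in N,\ \ \langle x^*,h\rangle\geqslant0\quad\Longrightarrow\quad h\in C_I.\tag{7}$$

Suppose that such an $h$ is not in $C_I$. From any $y\in F_D$, move in the direction $h$ as far as $P$ allows. This does not decrease $x^*$, and it ends in $F_{D\cup\{j\}}$ for some $j$ with $\langle a_j^*,h\rangle>0$. There are finitely many such $j$, so one of them satisfies $\sigma(D\cup\{j\})=\sigma(D)$. As $a_j^*$ does not vanish on $N$, it is not in the span of $(a_i^*)_{i\in D}$. This contradicts maximality and proves (7).

Now take any $h\in N$, with its sign chosen so that $\langle x^*,h\rangle\geqslant0$. By (7), $S+R_+h\subset S$, so the hypothesis on $x^*$ forces $\langle x^*,h\rangle=0$. Then (7) applies to $-h$ as well, and $\pm h\in C_I$. Thus $x^*$ and all the $a_j^*$ vanish on $N$. In particular, every $a_j^*$ lies in the span of $(a_i^*)_{i\in D}$, that is, $D\in\mathcal M(I)$. Moreover, $\emptyset\neq F_D\subset v_D+N$, whence $v_D\in P$ and $\langle x^*,v_D\rangle=\sigma(D)=\sup_Px^*$.

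By Lemma 3.1, $D\in\mathcal W(I)$ and the constraints of $P$ outside $D$ are strict at $v_D$. So for each $h\in C_D$ we have $v_D+rh\in P$ when $r>0$ is small. Since $v_D$ maximizes $x^*$ over $P$, it follows that $\langle x^*,h\rangle\leqslant0$. □

*The Proof of Theorem 2.1.* Let $x\notin S$. Take $x^*$ from (5) with $K=S$, and take $D\in\mathcal W(I)$ from Lemma 3.2. In particular, $\mathcal W(I)\neq\emptyset$. By (3) and (4), $s_D\in S$. For every $h\in C_D$, the vector $x-s_D-\phi(x)(e_D-h)$ lies in $C_D$, by (3) and the definition of $\phi$. Hence

$$\operatorname{dist}(x,S)\leqslant\langle x^*,x-s_D\rangle\leqslant\phi(x)\langle x^*,e_D-h\rangle\leqslant\phi(x)\|e_D-h\|.$$

Taking the infimum over $h$ gives $\operatorname{dist}(x,S)\leqslant\tau_D\,\phi(x)$. Therefore $\tau_*\leqslant\max\{\tau_D:D\in\mathcal W(I)\}$.

Conversely, let $D\in\mathcal W(I)$. By (3) and (4), $\phi(s_D+re_D)=r$ for small $r>0$. Since $S\subset s_D+C_D$ and $C_D$ is a cone,

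$$\tau_*\,r\geqslant\operatorname{dist}(s_D+re_D,S)\geqslant\operatorname{dist}(re_D,C_D)=\tau_D\,r.$$

Thus $\tau_*\geqslant\tau_D$. □

## References

1. Azé, D. and Corvellec, J.-N. (2002), On the sensitivity analysis of Hoffman constants for systems of linear inequalities, *SIAM Journal on Optimization*, 12, 913–927.
2. Bergthaller, C. and Singer, I. (1992), The distance to a polyhedron, *Linear Algebra and its Applications*, 169, 111–129.
3. Burke, J.V. and Tseng, P. (1996), A unified analysis of Hoffman's bound via Fenchel duality, *SIAM Journal on Optimization*, 6, 265–282.
4. Camacho, J., Cánovas, M.J. and Parra, J. (2022), From calmness to Hoffman constants for linear semi-infinite inequality systems, *SIAM Journal on Optimization*, 32, 2859–2878. Theorem numbers refer to arXiv:2107.10000.
5. Cánovas, M.J., López, M.A., Parra, J. and Toledo, F.J. (2014), Calmness of the feasible set mapping for linear inequality systems, *Set-Valued and Variational Analysis*, 22, 375–389.
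6. Charnes, A. (1952), Optimality and degeneracy in linear programming, *Econometrica*, 20, 160–170.
7. Forsgren, A. and Wright, M.H. (2014), An elementary proof of linear programming optimality conditions without using Farkas' lemma, arXiv:1407.1240.
8. Hoffman, A.J. (1952), On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards*, 49, 263–265.
9. Peña, J., Vera, J.C. and Zuluaga, L.F. (2021), New characterizations of Hoffman constants for systems of linear constraints, *Mathematical Programming*, 187, 79–109.
10. Walkup, D.W. and Wets, R.J.-B. (1969), Lifting projections of convex polyhedra, *Pacific Journal of Mathematics*, 28, 465–475.
11. Zălinescu, C. (2003), Sharp estimates for Hoffman's constant for systems of linear inequalities and equalities, *SIAM Journal on Optimization*, 14, 517–533.
12. Zheng, X.Y. and Ng, K.F. (2004), Hoffman's least error bounds for systems of linear inequalities, *Journal of Global Optimization*, 30, 391–403.
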